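# MINIMAX CURRICULUM LEARNING AT CONVERGENCE: A THREE-LINE PROOF WITH A SMALLER CONSTANT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the main theorem of Zhou & Bilmes (2018) on minimax curriculum learning (MCL). The theorem bounds the distance between the minimax solution and the weights at which MCL converges, when training sets are chosen by $\alpha$-approximate submodular maximization. We apply strong convexity once, to the loss on the selected set. The proof is then a chain of three inequalities, with no case distinction, no auxiliary objective, and no use of the convexity of the maximum. It also improves the factor $1/\alpha-1$ in the bound to $1-\alpha$. A separate refinement gives $(1-\alpha)/(1+\alpha)$, which is optimal for a general $\alpha$-approximate selection rule.

## 1 INTRODUCTION

MCL (Zhou & Bilmes, 2018) trains a model on subsets that are both hard and diverse. Let $V$ be a finite set of samples, and let $\ell_i(w)\triangleq L(y_i,f(x_i,w))\ge 0$ be the loss of weights $w\in\mathbb R^m$ on sample $i$. Diversity is measured by a monotone submodular function $F:2^V\to\mathbb R_+$ with $F(\emptyset)=0$. For a budget $k\ge1$ and a weight $\lambda\ge0$, one stage of MCL seeks a minimizer $w^*$ of

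$$
g(w)\triangleq\max_{A\subseteq V,\ |A|\le k}G_w(A),\qquad G_w(A)\triangleq\sum_{i\in A}\ell_i(w)+\lambda F(A). \tag{1}
$$

The algorithm alternates between selecting a set that attains at least an $\alpha$ fraction of this maximum and taking a gradient step on that set. Theorem 1 of Zhou & Bilmes (2018) states that if the losses are $\beta$-strongly convex, $|V|\ge k$, and the gradient reaches zero at $\hat w$, then

$$
\|\hat w-w^*\|_2^2\le\frac{2}{k\beta}\left(\frac1\alpha-1\right)g(w^*). \tag{2}
$$

Their proof has three stages. The first shows that $g$ is $k\beta$-strongly convex, using a proposition on maxima of strongly convex functions. The second uses the subdifferential of $g$ at $w^*$ to bound the distance in terms of $g(\hat w)-g(w^*)$. The third proves $\alpha g(\hat w)\le g(w^*)$. It treats global and local minima of a piecewise convex surrogate separately, and in the local case it introduces the upper envelope of the surrogate's pieces.

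Adibi et al. (2022) study general convex-submodular minimax problems. They observe, by weak duality, that an approximate saddle point gives an approximate minimax solution. This observation can replace the third stage, and the result is the shortest route to Eq. (2) that we know from work on this problem. It still needs the first two stages to turn a bound on values into a bound on distance.

The tool that removes those stages is standard in convex optimization: any one piece of a maximum is a lower bound on it, and a strongly convex piece gives a quadratic lower bound. This underlies the inexact oracles for strongly convex max-functions of Devolder et al. (2013). A related argument bounds distance by the duality gap in strongly convex, strongly concave games (see, e.g., Zhang et al., 2020). We claim no novelty for the tool. Our contribution is to show that a single use of it proves all of Eq. (2), with a better constant.

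### 1.1 Our Approach: Strong Convexity on the Selected Set

The earlier proof expands the nonsmooth function $g$ around $w^*$. We expand the piece $w\mapsto G_w(\hat A)$ around $\hat w$, where $\hat A$ is the set selected at convergence. Up to a constant, this piece is a sum of $k$ strongly convex losses, and its gradient at $\hat w$ is zero. Hence

$$
g(w^*)\ \ge\ G_{w^*}(\hat A)\ \ge\ G_{\hat w}(\hat A)+\frac{k\beta}{2}\|\hat w-w^*\|_2^2\ \ge\ \alpha g(w^*)+\frac{k\beta}{2}\|\hat w-w^*\|_2^2 .
$$

Rearranging finishes the proof. Zhou & Bilmes also use the fact that $\hat w$ minimizes this piece (their Eq. (19)), but they use it without the quadratic term. Keeping that term makes their other steps unnecessary.

## 2 MINIMAX CURRICULUM LEARNING WITH APPROXIMATE SELECTION

A loss $\ell_i$ is $\beta$-strongly convex, for $\beta>0$, if $\ell_i-\frac\beta2\|\cdot\|_2^2$ is convex. Equivalently,

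$$
\ell_i(v)\ge\ell_i(u)+\langle\nabla\ell_i(u),v-u\rangle+\frac\beta2\|v-u\|_2^2\qquad\text{for all }u,v. \tag{3}
$$

If $\ell_i$ is not differentiable, $\nabla\ell_i$ denotes a subgradient.

### 2.1 Submodular Maximization

At weights $w$, the inner loop of MCL selects a set $\hat A$ of $k$ samples with $G_w(\hat A)\ge\alpha g(w)$. Here $\alpha\in(0,1]$ is the approximation factor of the selection routine. The loop then updates $w$ using the gradient $\sum_{i\in\hat A}\nabla\ell_i(w)$.

The routine of Zhou & Bilmes either runs $k$ greedy steps or, after a warm start, takes the top $k$ elements of a modular function. Appendix 3.4 checks that ties in the latter case are harmless. Section 2.3 covers arbitrary routines, including ones that return smaller sets.

A specific value of $\alpha$ is needed only for Corollary 1. Let $H$ be monotone and submodular, with $H(\emptyset)=0$ and $H(j)>0$ for all $j\in V$. Its curvature is

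$$
\kappa_H\triangleq1-\min_{j\in V}\frac{H(j\mid V\setminus j)}{H(j)},\qquad H(j\mid S)\triangleq H(S\cup\{j\})-H(S).
$$

Greedy maximization of $H$ under a cardinality constraint has approximation factor $(1-e^{-\kappa_H})/\kappa_H$, read as $1$ when $\kappa_H=0$ (Conforti & Cornuéjols, 1984).

### 2.2 Conditions at Convergence

As in Zhou & Bilmes (2018), convergence means that the gradient reaches zero. The final weights $\hat w$ and the set $\hat A$ selected there therefore satisfy

$$
\sum_{i\in\hat A}\nabla\ell_i(\hat w)=0, \tag{4}
$$

$$
G_{\hat w}(\hat A)\ge\alpha g(\hat w). \tag{5}
$$

**Theorem 1 (Inner-loop convergence).** *Let $\lambda\ge0$ and $|V|\ge k$, and let every loss be $\beta$-strongly convex. Suppose the inner loop of MCL, with approximation factor $\alpha$, converges at $\hat w$. Then the minimizer $w^*$ of $g$ satisfies*

$$
\|\hat w-w^*\|_2^2\ \le\ \frac{2}{k\beta}(1-\alpha)\,g(w^*)\ \le\ \frac{2}{k\beta}\left(\frac1\alpha-1\right)g(w^*). \tag{6}
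$$

Appendix 3.1 contains the proof. The hypotheses are those of the original theorem, and the first bound is $\alpha$ times the original one.

In both versions, convergence is a hypothesis and need not occur. For example, take $k=1$, $\lambda=0$, the two losses $(w-1)^2$ and $(w+1)^2$, and exact selection. The selected gradient then has magnitude at least $2$ everywhere.

The smaller factor also halves the curvature bound in Eq. (10) of Zhou & Bilmes (2018).

**Corollary 1.** *In Theorem 1, suppose that selection is greedy, $\lambda>0$, and $F(j)>0$ for all $j\in V$. With $c_1\triangleq\min_{j\in V}\ell_j(\hat w)/F(j)$,*

$$
\|\hat w-w^*\|_2^2\le\frac{\kappa_F}{k\beta\,(c_1/\lambda+1)}\,g(w^*). \tag{7}
$$

This is proved in Appendix 3.2.

### 2.3 Further Improvements

Theorem 1 does not need the quadratic growth of $g$ around $w^*$, on which the original proof rests. Combining that growth with our argument gives the optimal constant and allows selected sets of any size.

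**Proposition 1.** *Let $\lambda\ge0$ and $|V|\ge k$, and let every loss be $\beta$-strongly convex. Any pair $(\hat w,\hat A)$ with $|\hat A|\le k$ that satisfies Eqs. (4) and (5) obeys*

$$
\|\hat w-w^*\|_2^2\le\frac{2(1-\alpha)}{(|\hat A|+\alpha k)\,\beta}\,g(w^*). \tag{8}
$$

*For every $k\ge1$, $\beta>0$ and $\alpha\in(0,1)$, some instance has such a pair with $|\hat A|=k$, $\hat w\ne w^*$, and equality in Eq. (8).*

The proof is in Appendix 3.3. Dropping $|\hat A|$ from the denominator gives exactly Eq. (2). When $|\hat A|=k$, the factor $1-\alpha$ in Eq. (6) improves to $(1-\alpha)/(1+\alpha)$, and Eqs. (4) and (5) imply no smaller factor. A particular routine, such as greedy, may still do better.

## 3 APPENDIX

### 3.1 Proof of Theorem 1

*Proof.* We have

$$
\begin{aligned}
g(w^*)&\ge G_{w^*}(\hat A)\\
&\ge G_{\hat w}(\hat A)+\tfrac{k\beta}{2}\|\hat w-w^*\|_2^2\\
&\ge\alpha g(w^*)+\tfrac{k\beta}{2}\|\hat w-w^*\|_2^2 .
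\end{aligned} \tag{9}
$$

The first line holds because $\hat A$ is feasible in Eq. (1). For the second, sum Eq. (3) with $u=\hat w$ and $v=w^*$ over the $k$ elements of $\hat A$, and add $\lambda F(\hat A)$ to both sides. The linear terms cancel by Eq. (4). The third line uses Eq. (5) and $g(\hat w)\ge g(w^*)$.

Rearranging gives the first bound in Eq. (6). The second follows from $0<\alpha\le1$ and $g(w^*)\ge0$. □

### 3.2 Proof of Corollary 1

*Proof.* Write $G=G_{\hat w}$. For each $j\in V$,

$$
G(j)-G(j\mid V\setminus j)=\lambda\big[F(j)-F(j\mid V\setminus j)\big]\le\lambda\kappa_FF(j),
\qquad G(j)\ge(c_1+\lambda)F(j).
$$

Dividing gives $\kappa_G\le\kappa_F/(c_1/\lambda+1)$, an estimate due to Zhou & Bilmes (2018, Lemma 1). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, the greedy factor of Section 2.1 satisfies $1-\alpha\le\kappa_G/2$. Substituting both estimates into Eq. (6) gives Eq. (7). □

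### 3.3 Proof of Proposition 1

*Proof.* Put $D=\frac\beta2\|\hat w-w^*\|_2^2$. The first two lines of Eq. (9), with $|\hat A|$ in place of $k$, together with Eq. (5) give

$$
g(w^*)\ge\alpha g(\hat w)+|\hat A|\,D. \tag{10}
$$

For $t\in(0,1)$, let $w_t=(1-t)w^*+t\hat w$. Since $G_{w_t}$ is monotone and $|V|\ge k$, some set $B$ of size $k$ attains $g(w_t)$. The function $w\mapsto G_w(B)$ is $k\beta$-strongly convex and at most $g$, so

$$
g(w^*)\le G_{w_t}(B)\le(1-t)g(w^*)+t\,g(\hat w)-t(1-t)kD .
$$

Subtract $(1-t)g(w^*)$, divide by $t$, and let $t\downarrow0$ to obtain $g(\hat w)\ge g(w^*)+kD$. Inserting this into Eq. (10) yields $(|\hat A|+\alpha k)D\le(1-\alpha)g(w^*)$, which is Eq. (8).

For equality, take $m=1$, $\lambda=0$ and $c=2\alpha/(1-\alpha)$. Let $V$ consist of $k$ samples with loss $\frac\beta2[(w-1)^2+c]$ and $k$ samples with loss $\frac\beta2[w^2+1+c]$. Then

$$
g(w)=\frac{k\beta}{2}\Big[c+\max\{(w-1)^2,\ w^2+1\}\Big],
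$$

so $w^*=0$ and $g(w^*)=\frac{k\beta}2(c+1)=\frac{k\beta}2\cdot\frac{1+\alpha}{1-\alpha}$.

Let $\hat w=1$, and let $\hat A$ be the first group of samples. Eq. (4) holds because each loss in this group is minimized at $1$. Eq. (5) holds because $G_{\hat w}(\hat A)/g(\hat w)=c/(c+2)=\alpha$. Both sides of Eq. (8) equal $1$. □

### 3.4 Ties in the Warm-Start Routine

Algorithm 2 of Zhou & Bilmes (2018) first prunes $V$ to a set $V'$ that retains the first $k$ elements of a sorted order, so $|V'|\ge k$. Its warm-start branch then maximizes $\sum_{i\in A}h(i)$ over $A\subseteq V'$ with $|A|\le k$. At weights $\hat w$, each $h(i)$ is a marginal gain of $G_{\hat w}$, so $h(i)\ge\ell_i(\hat w)\ge0$. The top $k$ elements are therefore a maximizer.

Suppose an implementation breaks ties by returning a smaller maximizer. Every omitted $i\in V'$ must then have $h(i)=0$, and so $\ell_i(\hat w)=0$. Thus $\hat w$ minimizes the non-negative function $\ell_i$, and we may take $\nabla\ell_i(\hat w)=0$. Adding omitted elements until the set has size $k$ preserves Eqs. (4) and (5), so the proof of Theorem 1 applies unchanged.
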